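# Short Proofs for High-Dimensional Inference with Class-Conditional Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Dai, Raskutti and Barber (2020) proved that de-biased estimators are asymptotically normal in high-dimensional logistic regression with noisy labels, for estimating equations that need not come from a convex loss. We give a short proof of this theorem. All remainder terms are controlled by a single maximum of at most $5p^3$ centered averages, so Hoeffding's inequality replaces the sparse eigenvalue and covering arguments. The proof also removes three hypotheses. We then give a common proof of the accompanying $\ell_1$ and $\ell_2$ rates for the convex and non-convex estimators, based on one application of the contraction inequality.

**Keywords:** label noise, de-biasing, estimating equations, non-convex loss, sparsity

## 1. Introduction

When binary responses are flipped at random before they are recorded, the negative log-likelihood of a logistic model loses its convexity. One can work with a stationary point of the penalized likelihood, or minimize an unbiased convex surrogate. Song et al. (2020) analyzed both approaches. Their Theorem 11 bounds the estimation error. Their Theorem 13, which is our main subject, shows that a one-step correction yields asymptotically normal coordinates.

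The correction uses the expected Jacobian of the estimating equation. For the likelihood, this differs from the observed Jacobian by an indefinite random matrix, which is multiplied on both sides by data-dependent vectors. In addition, the initial estimator is arbitrary, so no bound on its prediction error is available in advance. We handle both difficulties with one estimate.

### 1.1 Related Work

De-biasing was developed by Zhang and Zhang (2014), van de Geer et al. (2014), and Javanmard and Montanari (2014). Ning and Liu (2017) and Neykov et al. (2018) give general frameworks in which concentration of the Jacobian is a condition to be checked. Janková and van de Geer (2016) remove the requirement that the design times a column of the inverse Jacobian be bounded. They use entropy bounds and stronger sparsity, and they also construct the approximate inverse.

Song et al. (2020) extend the argument of van de Geer et al. (2014) with two uniform bounds. For the prediction error they use a restricted eigenvalue bound of Loh and Wainwright (2012). For the indefinite matrix they prove a bilinear sparse eigenvalue bound, by Bernstein's inequality, nets over all small supports, a convex hull lemma and polarization. They then check that both random vectors lie in suitable cones. Their estimation rates rest on Theorem 3 of Mei et al. (2018) for the likelihood and on the restricted strong convexity (RSC) theory of Negahban et al. (2012) for the surrogate.

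Our tools are known. Bounding a quadratic form through the largest entrywise deviation of its matrix goes back at least to van de Geer and Bühlmann (2009). The closest uses in de-biasing that we know of are van de Geer (2014, Section 5.2), who bounds the Hessian fluctuation entrywise but takes the prediction error as an input, and Liang and Tan (2025), who bound the Gram matrix entrywise. Contraction with an additive offset is the form given by Meir and Zhang (2003) to the inequality of Ledoux and Talagrand (1991). Liang et al. (2015) use offsets for localization. Empirical process conditions with a small slack, like the one in our Proposition 4, appear in Elsener and van de Geer (2018) and Beyhum and Portier (2022).

### 1.2 Our Contributions

- We prove the de-biasing theorem, including its uniform version, from one deterministic inequality and one union bound (Theorem 1). The proof involves no prediction error bound, sparse eigenvalue, net or cone.
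- We drop three hypotheses of that theorem: sparsity of the inverse Jacobian $\Theta$, the bound $\max_i|x_i^\top\Theta_j|=O_p(1)$, and the almost sure bound on the $\ell_1/\ell_2$ ratio of the initial error.
- We prove the deterministic error bounds directly (Theorem 3). We also derive the rates for both losses from the model assumptions by a single argument (Proposition 4 and Corollary 5).

The only substantial results we quote are the Hoeffding and Berry–Esseen inequalities. Section 2 introduces the model, Section 3 treats testing, and Section 4 treats estimation. Proofs are in the appendices. Appendix A.1 contains the whole proof of the main theorem.

## 2. Problem Setup

Let $(x_i,z_i)_{i=1}^n$ be independent copies of $(x,z)\in\mathbb R^p\times\{0,1\}$, with $p\ge2$. A hidden label equals one with probability $\mu(x^\top\beta_0)$, where $\mu(t)=1/(1+e^{-t})$. A hidden label $y$ is flipped with known probability $\rho_y$, regardless of $x$, and $a:=1-\rho_0-\rho_1>0$. Thus
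$$\mathbb E[z\mid x]=m(x^\top\beta_0),\qquad m:=\rho_0+a\mu .$$

### 2.1 Notation

We write $P_n$ for the sample average and $P$ for expectation over a new observation. Inside these operators, $x_k$ is the $k$th coordinate of $x$. The Euclidean ball of radius $R$ about the origin is $\mathbb B_2(R)$. Set
$$t_0:=x^\top\beta_0,\qquad s_0:=\|\beta_0\|_0,\qquad \delta:=\sqrt{\log p/n}.$$
The dimension, $\beta_0$ and the law of $x$ may vary with $n$. The noise rates, the function $\psi$ below and the constants in the assumptions are fixed. The letter $C$ denotes constants depending only on these fixed quantities.

We use the random design condition of Song et al. (2020), together with their bound on the parameter.

**A1.** *We have $\|x\|_\infty\le C_X$ a.s., $\lambda_{\min}(\mathbb E[xx^\top])\ge C_\lambda>0$, and $\mathbb E\exp\{(x^\top b)^2/K_X^2\}\le2$ for all unit vectors $b$. Also, $\|\beta_0\|_2\le r$.*

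### 2.2 Convex and Non-Convex Losses

The negative log-likelihood and the convex surrogate are
$$
\begin{aligned}
\mathcal L_n^\ell(\beta)&=-P_n\big[z\log m(x^\top\beta)+(1-z)\log\{1-m(x^\top\beta)\}\big],\\
\mathcal L_n^s(\beta)&=P_n\big[\log(1+e^{x^\top\beta})-a^{-1}(z-\rho_0)\,x^\top\beta\big].
\end{aligned}
$$
Each has gradient $\psi_n(\beta):=P_n[\psi(x^\top\beta,z)x]$, where
$$\psi(t,z)=w(t)\{m(t)-z\},\qquad w^\ell=\frac{m'}{m(1-m)},\qquad w^s=\frac1a. \tag{1}$$
We denote the two resulting functions by $\psi^\ell$ and $\psi^s$.

## 3. Testing in the High-Dimensional Regime

### 3.1 Estimating Equations

In this section $\psi$ is any function satisfying the following condition.

**A2.** *The derivative of $\psi$ in $t$ is $\psi'(t,z)=\psi_I'(t)+\psi_R'(t,z)$, with $\psi_I'>0$. The functions $\psi,\psi_I',\psi_R'$ are bounded, and $\psi_I',\psi_R'$ are $L$-Lipschitz in $t$. Moreover,*
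$$\mathbb E[\psi(t_0,z)x]=0,\qquad \mathbb E[\psi_R'(t_0,z)xx^\top]=0. \tag{2}$$

Define
$$H:=\mathbb E[\psi_I'(t_0)xx^\top],\qquad \Theta:=H^{-1},\qquad \sigma_j^2:=\mathbb E[\psi(t_0,z)^2(x^\top\Theta_j)^2],$$
where $\Theta_j$ is the $j$th column of $\Theta$. Appendix A.1 shows that $H$ is invertible.

### 3.2 De-Biasing

Given estimates $\widehat\beta$ and $\widehat\Theta_j$, which may depend on the sample in any way, put
$$\widehat H:=P_n[\psi_I'(x^\top\widehat\beta)xx^\top],\qquad \widehat\beta_j^{\rm db}:=\widehat\beta_j-\widehat\Theta_j^\top\psi_n(\widehat\beta).$$

**Theorem 1.** *Assume A1, A2 and $s_0=o(\sqrt n/\log p)$. Let $J\subseteq\{1,\dots,p\}$ be a non-random, nonempty set, possibly depending on $n$. Suppose that*
$$\|\widehat\beta-\beta_0\|_1=O_p(s_0\delta),\qquad \|\widehat\beta-\beta_0\|_2^2=O_p(s_0\delta^2), \tag{3}$$
$$\max_{j\in J}\|\widehat\Theta_j-\Theta_j\|_1=o_p(1/\sqrt{\log p}),\qquad \max_{j\in J}\|e_j-\widehat H\widehat\Theta_j\|_\infty=O_p(\delta). \tag{4}$$
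*Then*
$$\max_{j\in J}\big|\widehat\beta_j^{\rm db}-\beta_{0j}+\Theta_j^\top\psi_n(\beta_0)\big|=o_p(n^{-1/2}). \tag{5}$$
*If $\min_{j\in J}\sigma_j$ is bounded away from zero, then, uniformly over $j\in J$,*
$$\sqrt n(\widehat\beta_j^{\rm db}-\beta_{0j})/\sigma_j=Z_j+o_p(1),\qquad \sup_y|\mathbb P(Z_j\le y)-\Phi(y)|=O(n^{-1/2}), \tag{6}$$
*where $Z_j:=-\sqrt n\,\Theta_j^\top\psi_n(\beta_0)/\sigma_j$ and $\Phi$ is the standard normal distribution function.*

The choices $J=\{j\}$ and $J=\{1,\dots,p\}$ give the two assertions of Theorem 13 of Song et al. (2020). As in that theorem, (4) is a hypothesis. A particular construction of $\widehat\Theta_j$, such as node-wise regression, may need further assumptions to satisfy it.

Our statement makes explicit two conditions that the original proof also uses.

*Centering.* Song et al. (2020) write $\mathbb E[\psi_R'(t_0,z)]=0$, but their proof uses $\mathbb E[\psi_R'(t_0,z)\mid x]=0$, which implies the second identity in (2). Unconditional centering alone is insufficient. To see this, let $p=n^2$, let $x$ consist of an intercept followed by independent random signs, and let $\beta_0=e_1+e_2$. Split the derivative of $\psi^s$ as $\psi_I'\equiv\gamma:=\{\mu'(0)+\mu'(2)\}/2$ and $\psi_R'=\mu'-\gamma$. The choices $\widehat\Theta=\Theta=I/\gamma$ and $\widehat\beta=\beta_0+\delta e_2$ meet all the other hypotheses, yet
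$$\widehat\beta_1^{\rm db}-\beta_{01}=\delta\,\frac{\mu'(0)-\mu'(2)}{2\gamma}+O_p(n^{-1/2}).$$

*Non-degeneracy.* The original proof divides the remainder by $\sigma_j$, which requires a lower bound. Condition A2 does not supply one, since $\psi(t,z)=\tanh t$ and $\beta_0=0$ give $\sigma_j=0$. The next result shows that the bound is automatic for any equation that stays unbiased as the unknown parameter varies.

**Proposition 2.** *Assume A1.*

1. *Suppose that $\psi$ satisfies A2 and that $\mathbb E_\beta[\psi(x^\top\beta,z)x]=0$ for all $\beta$ near $\beta_0$, where $\mathbb E_\beta$ refers to the model with parameter $\beta$. Then $\sigma_j\ge1/C_X$ for every $j$.*
2. *Both $\psi^\ell$ and $\psi^s$ satisfy these hypotheses, with $\psi_I'=wm'$ and $\psi_R'=w'(m-z)$. Both also satisfy $|\psi'(t,z)|\le Ce^{-|t|}$.*

The proof is in Appendix A.2.

## 4. Estimation in the High-Dimensional Regime

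### 4.1 $\ell_1$ and $\ell_2$ Consistency

For $\lambda>0$, consider $\mathcal L_n(\beta)+\lambda\|\beta\|_1$, over $\mathbb B_2(r)$ for the likelihood and over $\mathbb R^p$ for the surrogate. A feasible $\widehat\beta$ is *stationary* if some $\zeta\in\partial\|\widehat\beta\|_1$ satisfies $\langle\nabla\mathcal L_n(\widehat\beta)+\lambda\zeta,\beta-\widehat\beta\rangle\ge0$ for all feasible $\beta$. For the surrogate, these points are the minimizers. We seek bounds of the form
$$\|\widehat\beta-\beta_0\|_2\le c\,\frac{\sqrt{s_0}\,\lambda}{\alpha},\qquad \|\widehat\beta-\beta_0\|_1\le4c\,\frac{s_0\lambda}{\alpha}. \tag{7}$$

The first result is Theorem 11 of Song et al. (2020) with explicit constants. Write $G(\Delta):=\langle\nabla\mathcal L_n(\beta_0+\Delta)-\nabla\mathcal L_n(\beta_0),\Delta\rangle$.

**Theorem 3.** *Let $\alpha,\tau>0$ and $\|\beta_0\|_2\le r$.*

1. *For the likelihood, suppose that $G(\Delta)\ge\alpha\|\Delta\|_2^2-\tau\delta\|\Delta\|_1$ whenever $\beta_0+\Delta\in\mathbb B_2(r)$. If $\lambda\ge4\max\{\|\nabla\mathcal L_n(\beta_0)\|_\infty,\tau\delta\}$, then every stationary point satisfies (7) with $c=2$.*
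2. *For the surrogate, suppose that $G(\Delta)\ge\alpha\|\Delta\|_2^2-\tau\delta^2\|\Delta\|_1^2$ on $\mathbb B_2(1)$. If $\lambda\ge2\|\nabla\mathcal L_n(\beta_0)\|_\infty$ and $n\ge(32\tau/\alpha)s_0\log p$, then every minimizer satisfies (7) with $c=4\max\{1,\|\beta_0\|_2\}$. One can take $c=4$ when $4\sqrt{s_0}\lambda<\alpha$.*

### 4.2 Guarantees for the Noisy Labels Model

To obtain rates from the model assumptions, we replace the two RSC conditions by one inequality that holds for both losses. The following assumption is implied by A4 of Song et al. (2020).

**A3.** *We have $\beta_0\ne0$ and $|x^\top\beta_0|\le C_0$ a.s.*

**Proposition 4.** *Assume A1, A3 and $\log p\le n\le p$. Let $R:=\max\{1,2r\}$. For either loss there are constants $0<\alpha\le1\le\kappa$ such that, with probability at least $1-Cp^{-10}$,*
$$\langle\nabla\mathcal L_n(\beta_0+\Delta),\Delta\rangle\ge\alpha\|\Delta\|_2^2-\kappa\delta\|\Delta\|_1\quad\text{whenever }\|\Delta\|_2\le R\text{ and }\|\Delta\|_1\ge\delta. \tag{8}$$

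**Corollary 5.** *In the setting of Proposition 4, let $\lambda\ge2\kappa\delta$. With probability at least $1-Cp^{-10}$, the penalized objective has a minimizer and every stationary point satisfies (7) with $c=2$.*

**Corollary 6.** *Assume A1, A3, $p\ge n$ and $s_0=o(\sqrt n/\log p)$. For either loss, let $\widehat\beta$ be a stationary point with $2\kappa\delta\le\lambda=O(\delta)$. If (4) holds for the corresponding $\psi$, then (6) holds. The variance $\sigma_j^2$ is $\Theta_{jj}$ for the likelihood and $a^{-2}\mathbb E[m(t_0)\{1-m(t_0)\}(x^\top\Theta_j)^2]$ for the surrogate.*

These recover Corollaries 12 and 14 of Song et al. (2020). The proofs are in Appendix B.

## 5. Conclusion

Under $s_0=o(\sqrt n/\log p)$, the hypotheses of the de-biasing theorem make the errors in both $\widehat\beta$ and $\widehat\Theta_j$ of order $o_p(1/\sqrt{\log p})$ in $\ell_1$ norm. Multiplying either error by an entrywise fluctuation of order $\sqrt{\log p/n}$ gives a negligible term, which is why a finite union bound suffices. For estimation, both losses have an estimating function of the form (1), and one curvature inequality covers them together.

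## Appendix A. Proofs for Results in Section 3

We use the following classical inequalities.

- **Hoeffding.** If $P\exp(f^2/K^2)\le2$, then $\mathbb P(|(P_n-P)f|>\epsilon)\le2\exp(-c_0n\epsilon^2/K^2)$ for an absolute constant $c_0>0$ (Vershynin, 2018, Section 2.6). If $|f|\le K$, the same bound holds with $c_0=1/2$.
- **Berry–Esseen.** If $Pf=0$ and $Pf^2=1$, the distribution function of $\sqrt nP_nf$ is uniformly within $P|f|^3/\sqrt n$ of $\Phi$.

### A.1 Proof of Theorem 1

Since $|y|^3\le e^{y^2}$, Assumption A1 and Hölder's inequality give
$$\mathbb E\big[|x^\top b'|\,(x^\top b)^2\big]\le2K_X^3\|b'\|_2\|b\|_2^2\qquad\text{for all }b,b'\in\mathbb R^p. \tag{9}$$
We first record a standard truncation bound, a version of which also appears in Song et al. (2020).

**Lemma 7.** *Assume A1. For $b_1,b_2\in\mathbb B_2(R)$, $T:=8RK_X^3/C_\lambda$ and any $b$,*
$$\mathbb E\big[(x^\top b)^2\,\mathbf 1\{|x^\top b_1|+|x^\top b_2|\le T\}\big]\ge C_\lambda\|b\|_2^2/2.$$

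**Proof.** The indicator is at least $1-(|x^\top b_1|+|x^\top b_2|)/T$. Apply A1 and (9). ∎

Taking $b_1=\beta_0$ and $b_2=0$ gives $\lambda_{\min}(H)\ge(C_\lambda/2)\min_{|t|\le T}\psi_I'(t)>0$. Hence $\max_j\|\Theta_j\|_2\le C$.

*One maximum.* Let $\mathcal V$ consist of the linear forms $x_k$ and $x^\top\Theta_k$, for $1\le k\le p$. Let $M$ be the maximum of $|(P_n-P)f|$ over the functions
$$\psi(t_0,z)\,x_k,\qquad \psi_R'(t_0,z)\,v\,x_k,\qquad |v|\,x_kx_l\qquad(v\in\mathcal V,\ 1\le k,l\le p).$$
There are at most $5p^3$ of these functions, and none depends on the sample. Each is dominated by $C|v|$ for some $v\in\mathcal V$, so they are sub-Gaussian with a common constant. Hoeffding's inequality and a union bound give $M=O_p(\delta)$. By (2), functions of the first two kinds have mean zero.

*A deterministic bound.* Put $\Delta:=\widehat\beta-\beta_0$, $D_j:=\widehat\Theta_j-\Theta_j$, $u:=x^\top\Delta$ and
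$$q:=\psi(t_0+u,z)-\psi(t_0,z)-\psi_I'(t_0+u)\,u.$$
Integrating $\psi'$ from $t_0$ to $t_0+u$ and using the two Lipschitz conditions gives $|q-\psi_R'(t_0,z)u|\le Lu^2$. Expand $u=\sum_k\Delta_kx_k$ and use (9) to bound $P[|v|u^2]$. For every $v\in\mathcal V$ we obtain
$$
\begin{aligned}
|P_n[qv]|&\le|P_n[\psi_R'(t_0,z)\,v\,u]|+L\,P_n[|v|u^2]\\
&\le M\|\Delta\|_1+LM\|\Delta\|_1^2+C\|\Delta\|_2^2=:\eta.
\end{aligned}
$$
By the definition of $q$, we have $\psi_n(\widehat\beta)=\psi_n(\beta_0)+\widehat H\Delta+P_n[qx]$. Therefore
$$\widehat\beta_j^{\rm db}-\beta_{0j}+\Theta_j^\top\psi_n(\beta_0)=(e_j-\widehat H\widehat\Theta_j)^\top\Delta-D_j^\top\psi_n(\beta_0)-P_n[q\,x^\top\widehat\Theta_j].$$
The form $x^\top\widehat\Theta_j=x^\top\Theta_j+\sum_kD_{jk}x_k$ is a linear combination of members of $\mathcal V$, with absolute coefficients summing to $1+\|D_j\|_1$. Thus, for all $j$,
$$\big|\widehat\beta_j^{\rm db}-\beta_{0j}+\Theta_j^\top\psi_n(\beta_0)\big|\le\|e_j-\widehat H\widehat\Theta_j\|_\infty\|\Delta\|_1+M\|D_j\|_1+(1+\|D_j\|_1)\,\eta. \tag{10}$$

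*Rates.* By (3), (4) and the condition on $s_0$, both $\|\Delta\|_1$ and $\max_{j\in J}\|D_j\|_1$ are $o_p(1/\sqrt{\log p})$, and $\|\Delta\|_2^2=o_p(n^{-1/2})$. Since $\delta/\sqrt{\log p}=n^{-1/2}$, every term on the right of (10) is $o_p(n^{-1/2})$, uniformly over $J$. This proves (5).

For (6), divide by $\sigma_j$ and apply the Berry–Esseen inequality to $f=-\psi(t_0,z)x^\top\Theta_j/\sigma_j$. Its third absolute moment is bounded uniformly over $J$ by (9). ∎

### A.2 Proof of Proposition 2

Part 1 is the information inequality for estimating equations (Godambe, 1960). The mass function $\pi(z\mid t)=m(t)^z\{1-m(t)\}^{1-z}$ satisfies $\partial_t\pi=-\psi^\ell\pi$. Also $|\psi^\ell|\le1$, because $m'=a\mu(1-\mu)\le\min\{m,1-m\}$. Differentiate the identity
$$\mathbb E\sum_{z\in\{0,1\}}\psi(x^\top\beta,z)\,\pi(z\mid x^\top\beta)\,x^\top\Theta_j=0$$
in $\beta_j$ at $\beta_0$. The integrand has a bounded derivative, so by (2),
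$$1=e_j^\top H\Theta_j=\mathbb E[\psi'(t_0,z)\,x_j\,x^\top\Theta_j]=\mathbb E[\psi(t_0,z)\psi^\ell(t_0,z)\,x_j\,x^\top\Theta_j]\le C_X\sigma_j.$$

For part 2, the mean-zero conditions and the positivity of $wm'$ follow from (1). Let $\mathcal Q$ be the algebra of functions $f\circ\mu$ with $f\in C^\infty[0,1]$. Its members are bounded. Their derivatives $f'(\mu)\mu(1-\mu)$ again belong to $\mathcal Q$ and are $O(e^{-|t|})$. It therefore suffices to show that $m,w\in\mathcal Q$. This is clear for $m$ and $w^s$, while
$$w^\ell=a\cdot\frac{\mu}{\rho_0+a\mu}\cdot\frac{1-\mu}{\rho_1+a(1-\mu)}.$$
Each fraction is constant if its noise rate is zero, and otherwise has no pole for $\mu\in[0,1]$. ∎

## Appendix B. Proofs for Results in Section 4

Let $\widehat\beta$ be stationary over a convex set containing $\beta_0$, and put $\Delta:=\widehat\beta-\beta_0$ and $d:=\|\Delta\|_2$. We may assume $d>0$. As in Loh (2017), testing stationarity at $\beta_0$ gives
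$$\langle\nabla\mathcal L_n(\widehat\beta),\Delta\rangle\le\lambda(\|\beta_0\|_1-\|\widehat\beta\|_1).$$
In each coordinate, $|\beta_{0k}|-|\widehat\beta_k|+|\Delta_k|\le2\min\{|\Delta_k|,|\beta_{0k}|\}$. Summing and applying Cauchy–Schwarz on the support of $\beta_0$ yields
$$\langle\nabla\mathcal L_n(\widehat\beta),\Delta\rangle+\lambda\|\Delta\|_1\le2\lambda\sqrt{s_0}\,\min\{d,\|\beta_0\|_2\}. \tag{11}$$
For the surrogate, $\theta\mapsto\langle\nabla\mathcal L_n(\beta_0+\theta\Delta),\Delta\rangle$ is nondecreasing. We use this to rescale $\Delta$ into a ball, in the manner of van de Geer (2007).

### B.1 Proof of Theorem 3

In part 1, (11) and the hypotheses give $\alpha d^2+\frac\lambda2\|\Delta\|_1\le2\lambda\sqrt{s_0}\,d$. Hence $d\le2\lambda\sqrt{s_0}/\alpha$ and $\|\Delta\|_1\le4\sqrt{s_0}\,d$.

In part 2, they give
$$G(\Delta)+\tfrac\lambda2\|\Delta\|_1\le2\lambda\sqrt{s_0}\min\{d,\|\beta_0\|_2\}.$$
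Since $G\ge0$, we again have $\|\Delta\|_1\le4\sqrt{s_0}\,d$. The sample size condition then implies $\tau\delta^2\|\Delta\|_1^2\le\alpha d^2/2$. With $\theta=\min\{1,1/d\}$,
$$\tfrac\alpha2\,d\min\{d,1\}\le G(\theta\Delta)/\theta\le G(\Delta)\le2\lambda\sqrt{s_0}\min\{d,\|\beta_0\|_2\}.$$
The last minimum is at most $\max\{1,\|\beta_0\|_2\}\min\{d,1\}$, which proves the first claim. Bounding it by $d$ instead gives $\min\{d,1\}\le4\lambda\sqrt{s_0}/\alpha$, which proves the second. ∎

### B.2 Proof of Proposition 4

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs, independent of the data.

**Lemma 8** (Meir and Zhang, 2003). *Let $F,u_1,\dots,u_n$ be continuous functions on a compact set, and let $g_i:\mathbb R\to\mathbb R$ be $\Lambda$-Lipschitz. Then*
$$\mathbb E\sup\Big\{F+\sum_i\varepsilon_ig_i(u_i)\Big\}\le\mathbb E\sup\Big\{F+\Lambda\sum_i\varepsilon_iu_i\Big\}.$$

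**Proof.** Replace the summands one at a time, conditioning on the other signs and absorbing their terms into $F$. For a single summand, twice the left side is
$$\sup_{b,b'}\{F(b)+F(b')+g(u(b))-g(u(b'))\}\le\sup_{b,b'}\{F(b)+F(b')+\Lambda|u(b)-u(b')|\}.$$
By symmetry in $b,b'$, the absolute value can be removed. The result is twice the right side. ∎

Set $g(u):=\psi(t_0+u,z)\,u$, and write $g_i$ for this function at the $i$th observation. The left side of (8) is $P_ng(x^\top\Delta)$. By Proposition 2 and A3,
$$|g'(u)|\le C+Ce^{-|t_0+u|}(|t_0+u|+C_0)\le\Lambda$$
for a constant $\Lambda$.

*The mean.* By (1),
$$\mathbb E[g(u)\mid x]=w(t_0+u)\{m(t_0+u)-m(t_0)\}\,u\ge0.$$
When $|t_0|+|u|\le T$, this is at least $(\min_{[-T,T]}w)(\min_{[-T,T]}m')\,u^2$. Lemma 7, with $b_1=\beta_0$ and $b=b_2=\Delta$, gives $Pg(x^\top\Delta)\ge\alpha\|\Delta\|_2^2$ on $\mathbb B_2(R)$ for a constant $\alpha\in(0,1]$.

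*The fluctuation.* Put $h:=5\Lambda C_X\delta$, $\xi:=n^{-1}\sum_i\varepsilon_ix_i$, and
$$W:=\sup_{\Delta\in\mathbb B_2(R)}\{(P-P_n)g(x^\top\Delta)-2h\|\Delta\|_1\}.$$
Taking $\Delta=0$ shows that $W\ge0$. By Jensen's inequality, replacing $P$ with the average over an independent sample can only increase $\mathbb EW$. Insert random signs in the paired differences, and give half of the offset to each sample. Together with Lemma 8, this yields
$$\mathbb EW\le2\,\mathbb E\sup_{\Delta\in\mathbb B_2(R)}\Big\{\frac1n\sum_i\varepsilon_ig_i(x_i^\top\Delta)-h\|\Delta\|_1\Big\}\le2\,\mathbb E\sup_{\Delta\in\mathbb B_2(R)}\{\Lambda\xi^\top\Delta-h\|\Delta\|_1\}.$$
The last supremum never exceeds $\Lambda C_XR\sqrt p$, and it is zero unless $\|\xi\|_\infty>5C_X\delta$. By Hoeffding's inequality, that event has probability at most $2p\cdot p^{-25/2}$. Thus $\mathbb EW\le Cp^{-11}$. Since $n\le p$, Markov's inequality gives $\mathbb P(W>\delta^2)\le Cp^{-10}$.

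If $W\le\delta^2$ and $\|\Delta\|_1\ge\delta$, then $W\le\delta\|\Delta\|_1$. This proves (8) with $\kappa=10\Lambda C_X+1$. ∎

### B.3 Proof of Corollary 5

Work on the event (8). If $\|\Delta\|_1<\delta$, then (7) holds because $s_0\ge1$ and $\lambda/\alpha\ge\delta$. Otherwise,
$$\langle\nabla\mathcal L_n(\widehat\beta),\Delta\rangle\ge\alpha d\min\{d,R\}-\kappa\delta\|\Delta\|_1.$$
For $d\le R$, which always holds for the likelihood, this is (8). For the surrogate with $d>R$, apply (8) to $R\Delta/d$, whose $\ell_1$ norm is at least $R\ge\delta$, and use monotonicity. Substituting in (11) gives
$$\alpha d\min\{d,R\}+\tfrac\lambda2\|\Delta\|_1\le2\lambda\sqrt{s_0}\min\{d,R\},$$
which implies (7) with $c=2$.

The likelihood problem has a minimizer by compactness. For the surrogate, minimize over a closed ball about $\beta_0$ of radius larger than $2\sqrt{s_0}\lambda/\alpha$. The argument above places the solution in the interior, so by convexity it is a global minimizer. ∎

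### B.4 Proof of Corollary 6

Since $1\le s_0=o(\sqrt n/\log p)$, we eventually have $n\ge\log p$, and Corollary 5 gives (3). Proposition 2 gives A2 and the lower bound on $\sigma_j$, so Theorem 1 applies. Finally, $\mathbb E[\psi(t_0,z)^2\mid x]$ equals $w^2m(1-m)$ evaluated at $t_0$. This function is $\psi_I'$ for the likelihood and $a^{-2}m(1-m)$ for the surrogate, which gives the stated variances. ∎

## References

J. Beyhum and F. Portier. High-dimensional nonconvex lasso-type M-estimators. arXiv:2204.05792, 2022.

A. Elsener and S. van de Geer. Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. arXiv:1802.09733, 2018.

V. P. Godambe. An optimum property of regular maximum likelihood estimation. *Ann. Math. Statist.*, 31, 1960.

J. Janková and S. van de Geer. Confidence regions for high-dimensional generalized linear models under sparsity. arXiv:1610.01353, 2016.

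A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15, 2014.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

L. Liang and Z. Tan. Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944, 2025.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134, 2015.

P.-L. Loh. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.*, 45, 2017.

P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 40, 2012.

S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 46, 2018.

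R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.*, 4, 2003.

S. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 27, 2012.

M. Neykov, Y. Ning, J. S. Liu, and H. Liu. A unified theory of confidence regions and testing for high-dimensional estimating equations. *Statist. Sci.*, 33, 2018.

Y. Ning and H. Liu. A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.*, 45, 2017.

H. Song, R. Dai, G. Raskutti, and R. F. Barber. Convex and non-convex approaches for statistical inference with class-conditional noisy labels. *J. Mach. Learn. Res.*, 21, 2020. arXiv:1910.02348.

S. van de Geer. On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. *IMS Lecture Notes Monogr. Ser.*, 55, 2007.

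S. van de Geer. Worst possible sub-directions in high-dimensional models. arXiv:1403.7023, 2014.

S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electron. J. Statist.*, 3, 2009.

S. van de Geer, P. Bühlmann, Y. Ritov, and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 42, 2014.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 76, 2014.
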